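# Optimization-based Confidence Intervals under Input Uncertainty for Random and Growing Run Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for a simulation mean when the input distributions are known only through data. The empirical likelihood intervals of Lam and Qian are asymptotically exact for fixed run lengths, a fixed number of input models, balanced data and outputs with eight moments. We give a procedure with the same optimization step and budget condition that allows the run length $\tau$ to be a stopping time. For a non-degenerate output $h$, it is asymptotically exact whenever $E|h|^p<\infty$ and $E\tau^q<\infty$ with $p\ge2$ and $1/p+1/(2q)\le1$. Outside this region, no procedure can guarantee both coverage and root-$n$ length. The number of input models may grow arbitrarily, and the run lengths may grow at any rate slower than the data sizes.

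## 1. Introduction

The distributions that drive a simulation are usually estimated from limited data. A confidence interval (CI) for the mean output must then reflect the sampling error in the data as well as the Monte Carlo error. We consider the nonparametric version of this problem.

Lam and Qian (2017), hereafter LQ, construct such CIs by optimization. They estimate the influence function, optimize the linearized performance measure over an empirical likelihood (EL) set of weights, and simulate under the optimal weights. Their Theorems 1–3 assume that each run uses a fixed number of variates from a fixed number of input models. They also assume comparable data sizes and eight moments of the output, including on inputs with ties.

Many simulations do not have a fixed run length. Examples are a queue observed over a time window, a busy period, and any experiment that ends at a hitting time. We determine how heavy the tails of the output $h$ and the run length $\tau$ may be. Among the conditions $h\in L^p$ and $E\tau^q<\infty$, the ones that permit asymptotically exact CIs of root-$n$ length are exactly those with

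$$p\ge2,\qquad \frac1p+\frac1{2q}\le1. \tag{1}$$

Thus finite variance and finite mean run length suffice. These are the usual conditions for Monte Carlo output analysis with *known* inputs (Glynn and Whitt 1992). For a bounded output, $E\sqrt\tau<\infty$ suffices.

Theorem 1 proves sufficiency, for a procedure that never reuses an observation within a run. It also allows growing run lengths, any number of input models, and unbalanced data. Its limiting coverage is exactly $1-\alpha$ even for small evaluation budgets, where LQ obtain only the range $[1-\alpha,\,1-\alpha+\alpha^2/4]$. Theorem 2 proves necessity, for all procedures and all simulation budgets. Theorem 3 shows that LQ's basic procedure extends to bounded outputs with $E\tau<\infty$, but can have limiting coverage zero elsewhere in (1).

The main difficulty is that the usual variance bounds for U-statistics fail for stopped simulations. We replace them by a first-moment bound, Lemma 3, proved by duality with bounded symmetric functions of the data.

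Section 2 discusses earlier work. Section 3 states the procedure and the theorems, and Section 4 develops the supporting theory. Section 5 concludes. Proofs are in the Appendix.

## 2. Related Literature

Three lines of work are relevant. The first is input uncertainty, where the classical tools are the bootstrap (Barton and Schruben 2001) and the delta method (Cheng and Holland 1997). The closest work is LQ, which builds on Owen (2001). We take from it the three-step structure, the optimization problem and the final widening of the interval. Later work reduces computation (Lam and Qian 2022), treats Hadamard differentiable functionals (Duchi et al. 2021), or improves the order of the coverage error (He and Lam 2021, He et al. 2026). These results require an expansion of the performance measure or of its estimator. Such expansions are available for fixed horizons, and for particular unbounded-horizon models such as the single-server queue (Pitts 1994). To our knowledge, none has been established for general stopping times under (1).

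The second is U-statistics (Hoeffding 1948), from which the idea of sampling without replacement comes. Kong and Zheng (2021) reduce their cost for kernels of fixed order. Frees (1989) introduces infinite-order U-statistics. Peng et al. (2022) and DiCiccio and Romano (2022) prove normality for deterministic growing orders by variance comparisons, and our Lemma 2 is a calculation of that kind. Our influence function estimator adapts likelihood ratio gradient estimation (Glynn 1990, Ghosh and Lam 2019) and the infinitesimal jackknife (Efron 2014).

The third is the theory of stopped processes. Our basic tool is an inequality of Burkholder and Gundy (1970), which also yields Wald's identity under $E\sqrt\tau<\infty$. For $p=2$, our bound on the influence function is a form of Wolfowitz's (1947) sequential information inequality. Related square-root laws appear for decision trees (O'Donnell and Servedio 2007) and for Bernoulli factories (Holtz et al. 2011). Our impossibility proof hides a rare atom from the data, following Bahadur and Savage (1956).

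## 3. Optimization-based Confidence Intervals

### 3.1. Problem Setting

There are $m$ independent input models with unknown laws $P_1,\dots,P_m$. Model $i$ has a *tape* of i.i.d. cells $X_i(1),X_i(2),\dots$ with law $P_i$. A run also has an independent *seed* with a known law.

At each step, the run either reads the first unread cell of one tape, or stops and reports a number $h$. These choices and the output are measurable functions of the seed and the values read so far. We assume that the run stops almost surely. Let $\tau_i$ be the number of cells read from tape $i$, and put

$$\tau=\sum_i\tau_i,\qquad Z^*=Eh,\qquad \sigma^2=\operatorname{Var}(h).$$

We observe independent samples $X_{i,1},\dots,X_{i,n_i}$ from the $P_i$ and seek a CI for $Z^*$. Write $N=\sum_in_i$ and $n=\min_in_i$. The largest fraction of any data set that a run would consume is

$$\Lambda=\max_i\frac{\tau_i}{n_i}.$$

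If $g$ depends only on the seed and the first $k_i$ cells of each tape, its influence functions are

$$G_i^g(x)=\sum_{t=1}^{k_i}\big(E[g\mid X_i(t)=x]-Eg\big). \tag{2}$$

Define $G_i$ as the $L^2(P_i)$ limit of (2) for $g=(h-Z^*)\mathbf 1\{\tau\le k\}$ as $k\to\infty$. Proposition 1 shows that the limit exists under our assumptions. For deterministic run lengths it is the influence function of LQ. Put

$$\bar G=\sum_{i}\frac1{n_i}\sum_jG_i(X_{i,j}),\qquad \sigma_I^2=\sum_i\frac{\operatorname{Var}_{P_i}(G_i)}{n_i}.$$

Throughout, $\alpha\in(0,1)$ is fixed and $z$ is the $1-\alpha/2$ standard normal quantile.

### 3.2. Main Procedure

A *run on the data with limit $v\le 1/2$* draws a fresh seed and independent uniform permutations $\pi_i$ of $\{1,\dots,n_i\}$, and uses $X_i(t)=X_{i,\pi_i(t)}$. It is abandoned if it asks for more than $vn_i$ values from some model $i$. Otherwise it is *completed*.

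The *score* of the run is the vector $s\in\mathbb R^N$ with entries

$$s_{ij}=\sum_{t}\left(\mathbf 1\{\pi_i(t)=j\}-\frac{\mathbf 1\{j\notin\{\pi_i(1),\dots,\pi_i(t-1)\}\}}{n_i-t+1}\right), \tag{3}$$

where the sum is over the cells read from tape $i$.

Given positive weights $\mathbf w=(w_{ij})$, the run also has a *likelihood ratio* $L(\mathbf w)$, which starts at 1. Whenever observation $(i,j)$ is read and the current ratio is at most 2, the ratio is multiplied by $w_{ij}/\bar w$. Here $\bar w$ is the average weight of the observations of model $i$ that were unused just before this step. Once the ratio exceeds 2, it no longer changes.

The feasible set of weights is that of LQ:

$$\mathcal U_\alpha=\Big\{\mathbf w>0:\ -2\sum_{i,j}\log(n_iw_{ij})\le z^2,\quad \sum_jw_{ij}=1\text{ for all }i\Big\}.$$

**Algorithm 1: Stopped Empirical Likelihood.** The parameters are the budgets $R_1,R_2$ and a limit $\kappa\le1/2$.

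1. **Influence function estimation.** Make $R_1$ runs on the data with limit $\kappa$. Let $\bar h$ be the mean output of the completed runs. Summing over those runs, set
$$\hat\gamma=\frac1{R_1}\sum_r(h_r-\bar h)s^r,\qquad \hat\sigma_I^2=\sum_{i,j}\hat\gamma_{ij}^2.$$

2. **Optimization.** Let $\mathbf w^{-}$ minimize and $\mathbf w^{+}$ maximize $\sum_{i,j}n_i\hat\gamma_{ij}w_{ij}$ over $\mathcal U_\alpha$.

3. **Evaluation.** Make $R_2$ new runs on the data with limit $1/2$. Over the completed runs, compute the sample variance $\hat\sigma^2$ of the outputs and
$$\hat Z^{\pm}=\frac{\sum_rL_r(\mathbf w^\pm)h_r}{\sum_rL_r(\mathbf w^\pm)}.$$
With $\hat d=z\big(\sqrt{\hat\sigma_I^2+\hat\sigma^2/R_2}-\hat\sigma_I\big)$, output $[\mathscr L,\mathscr U]=[\hat Z^--\hat d,\ \hat Z^++\hat d]$.

If fewer than two runs are completed in Step 1 or Step 3, output $\mathbb R$.

### 3.3. Statistical Guarantees

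Limits are taken along a sequence of problems. The simulation model, $m$, the $P_i$ and the $n_i$ may all change along the sequence.

**Assumption 1.** There are constants $p\in[2,\infty]$ and $q>0$ satisfying (1), and positive numbers $\lambda\to0$, such that:

- (a) $0<\sigma<\infty$, the variables $(h-Z^*)/\sigma$ are bounded in $L^p$, and their squares are uniformly integrable;
- (b) the variables $(\Lambda/\lambda)^q$ are uniformly integrable.

**Assumption 2.** $\liminf\sigma_I^2/(\lambda\sigma^2)>0$.

The number $\lambda$ is the typical fraction of the data used by a run. Assumption 2 is the non-degeneracy condition. To interpret it, take deterministic run lengths with every $\tau_i/n_i$ of order $\lambda$. It then says that some additive function $\sum_{i,t}f_i(X_i(t))$ explains a non-vanishing share of the output variance.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $R_1/N\to\infty$, $R_2\to\infty$ and $\kappa=\min\{1/2,\lambda\sqrt{R_1/N}\}$. Then*

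$$P(\mathscr L\le Z^*\le\mathscr U)\to1-\alpha,\qquad \frac{\mathscr U-\mathscr L}{2z\sqrt{\sigma_I^2+\sigma^2/R_2}}\xrightarrow{p}1,$$

*and each one-sided error probability tends to $\alpha/2$. If also $\lambda R_2\to\infty$, then*

$$\mathscr L=Z^*+\bar G-z\sigma_I+o_p(\sigma_I),\qquad \mathscr U=Z^*+\bar G+z\sigma_I+o_p(\sigma_I). \tag{4}$$

There is no restriction on $m$. For an activity network with one draw per task and $n$ observations per task, $\lambda=1/n$ whatever the number of tasks. For deterministic run lengths, Assumption 1(b) asks only that $\max_i\tau_i/n_i\to0$.

**Corollary 1.** *Fix the model and the input laws. Suppose that $h\in L^p$ and $E\tau^q<\infty$ for some $(p,q)$ satisfying (1), that $n\to\infty$, and that $\liminf n\sigma_I^2>0$. Then Theorem 1 applies with $\lambda=1/n$.*

The assumptions of LQ imply those of Corollary 1. In their setting, $R_1/N\to\infty$ is their budget condition and (4) is their expansion of the endpoints.

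The next result shows that neither (1) nor $\lambda\to0$ can be relaxed. A *procedure* is any possibly randomized measurable map from the data to an interval. It may use full knowledge of the simulation model, and hence any number of runs.

**Theorem 2.** *Let $m=1$.*

*(a) Let $p\in[1,\infty]$ and $q>0$ violate (1). There are a model and a family $\mathcal P$ of input laws, over which $\|h\|_p$ and $E\tau^q$ are bounded, with the following property. If a procedure has length $O_p(n^{-1/2})$ under each law in $\mathcal P$, then its coverage has limit inferior zero under some law in $\mathcal P$. When $p\ge2$, the influence function exists and has variance $1/4$ throughout $\mathcal P$.*

*(b) For each constant $\lambda\in(0,1)$, there are a sequence of models and two sequences of input laws that satisfy Assumptions 1 and 2 apart from $\lambda\to0$, and such that no procedure satisfies (4) under both.*

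Finally we examine LQ's basic procedure, BEL, which samples with replacement. Its Step 1 uses the score $\tilde s_{ij}=(\text{number of draws of }X_{i,j})-\tau_i/n_i$. Its endpoints are averages of $R_2$ runs driven by i.i.d. draws from $\mathbf w^-$ and from $\mathbf w^+$. *Capped* BEL stops any run that asks for more than $\sqrt n$ draws and records the output 0.

**Theorem 3.** *Let $n\to\infty$, $R_1/N\to\infty$ and $R_2/N\to\infty$.*

*(a) For a fixed model with uniformly bounded output, $E\tau<\infty$ and $\liminf n\sigma_I^2>0$, capped BEL satisfies (4) and is asymptotically exact.*

*(b) Let $p\ge2$ and $1/p+1/q>1$. There is a fixed non-degenerate model with $E\tau^q<\infty$ for which the coverage of BEL, capped or not, tends to zero. Its output is bounded, for all input values, by a function of the seed that lies in $L^p$.*

*(c) If $T/n^{1/3}\to\infty$ and $T/n\to0$, there are models of deterministic run length $T$ that satisfy Assumptions 1 and 2 and for which the coverage of BEL tends to zero.*

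## 4. Theory on Statistical Guarantees

This section develops the results behind Theorem 1, under its hypotheses. Algorithm 1 is equivariant under increasing affine maps of $h$, so we take $Z^*=0$ and $\sigma=1$. Constants $C$ depend only on $\alpha$ and $p$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^N$, and call $x\in\mathbb R^N$ *centered* if $\sum_jx_{ij}=0$ for all $i$.

Fill the first $n_i$ cells of tape $i$ with the permuted data, and the other cells with fresh variates. The tapes are then i.i.d. A run on the data with limit $v$ is an initial segment of a run with the true law, and it is completed exactly when $\Lambda\le v$.

Let $\hat E$ denote conditional expectation given the data. A *run variable* is a measurable function of the seed and the values read by the full run.

### 4.1. A Martingale Bound and the Influence Function

Let $p'\in[1,2]$ be the conjugate exponent of $p$. The second condition in (1) says that $p'\le2q$. We measure a random variable $g$ by

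$$\rho(g)=\inf_{v>0}\Big\{\sqrt v\,\|g\|_2+\|g\|_p\,\big\|\sqrt\Lambda\,\mathbf 1\{\Lambda>v\}\big\|_{p'}\Big\}.$$

Let $\hat\rho(g)$ be the same quantity computed given the data. Write $\langle S\rangle$ for the predictable quadratic variation of a martingale $S$.

**Lemma 1.** *(a) If $S$ is a martingale with square-integrable increments, $S_0=0$ and $\langle S\rangle_\infty\le c^2\Lambda$, then $E|gS_\infty|\le Cc\,\rho(g)$. The same holds given the data, with $\hat\rho$ in place of $\rho$.*

*(b) If $\|g\|_p=O(1)$, then $\rho(g)=O(\sqrt\lambda)$ and $\hat\rho(g)=O_p(\sqrt\lambda)$. If also $\|g\|_2\to0$, these improve to $o(\sqrt\lambda)$ and $o_p(\sqrt\lambda)$.*

**Proposition 1.** *There is a linear map from run variables $g\in L^p$ to mean-zero functions $G_i^g\in L^2(P_i)$ that agrees with (2) when $g$ vanishes unless $\tau_i\le k_i$ for all $i$. It satisfies*

$$\sum_i\frac{\operatorname{Var}(G_i^g)}{n_i}\le C\rho(g)^2. \tag{5}$$

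*The limit $G_i$ exists and equals $G_i^h$.*

With Assumption 2, this shows that $\sigma_I$ has exact order $\sqrt\lambda$. We write $\gamma^g_{ij}=G_i^g(X_{i,j})/n_i$ and $\gamma=\gamma^h$, so that $\bar G=\sum_{i,j}\gamma_{ij}$.

### 4.2. Linearization at the Uniform Weights

For short runs, second moments are enough.

**Lemma 2.** *Let $k_i\le vn_i$ with $v\le1$. Let $g\in L^2$ depend only on the seed and the first $k_i$ cells of each tape, and define $\gamma^g$ through (2).*

*(a) $\operatorname{Var}(\hat Eg)\le v\operatorname{Var}(g)$ and $E\big(\hat Eg-Eg-\sum_{i,j}\gamma_{ij}^g\big)^2\le v^2\operatorname{Var}(g)$.*

*(b) Let $b_{ij}=\mathbf 1\{j\in\{\pi_i(1),\dots,\pi_i(k_i)\}\}-k_i/n_i$. If $v\le1/2$, then $E|\hat E[gb]-\gamma^g|^2\le4v^2\operatorname{Var}(g)$.*

*(c) Let $F\in L^2$ be a function of the data that is symmetric within each sample. Its conditional expectation given the first $k_i$ cells of each tape has variance at most $v\operatorname{Var}(F)$.*

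Long runs are controlled by the following inequality.

**Lemma 3.** *If a run variable $g\in L^p$ vanishes on $\{\Lambda>1\}$, then $E|\hat Eg-Eg|\le C\rho(g)$.*

The first moment cannot be replaced by the standard deviation. Toss a fair coin until the first tail or the $n$th toss, and let $g$ indicate $n$ heads. Then $\hat Eg=g$ has standard deviation comparable to $\|g\|_2$, whereas $\rho(g)\le\sqrt{2/n}\,\|g\|_2$ for $p=2$.

**Proposition 2.** *Let $Y=h\mathbf 1\{\Lambda\le1/2\}$. Then*

$$\hat EY=\bar G+o_p(\sqrt\lambda),\qquad \bar G/\sigma_I\Rightarrow\mathcal N(0,1),\qquad |\gamma|/\sigma_I\xrightarrow{p}1,\qquad |\gamma|_\infty=o_p(\sqrt\lambda).$$

### 4.3. Estimating the Influence Function

Our assumptions allow $E[h^2\tau]=\infty$. The limit $\kappa$ keeps the Monte Carlo variance of Step 1 under control in that case.

**Proposition 3.** $|\hat\gamma-\gamma|=o_p(\sqrt\lambda)$.

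### 4.4. Optimization over the Empirical Likelihood Set

Write $\delta_{ij}=n_iw_{ij}-1$, and let $\Delta$ be the image of $\mathcal U_\alpha$ under this change of variables. A deterministic lemma, valid in every dimension, takes the place of the EL limit theorem.

**Lemma 4.** *(a) Every $\delta\in\Delta$ satisfies $1/C\le1+\delta_{ij}\le C$ and $|\delta|\le C$.*

*(b) For $\epsilon\in(0,1)$, the set $\Delta$ contains every centered $\delta$ with $|\delta|_\infty\le\epsilon$ and $|\delta|\le(1-\epsilon)z$.*

*(c) For nonzero centered vectors $x$ with $|x|_\infty/|x|\to0$, we have $\max_{\delta\in\Delta}x^\top\delta/|x|\to z$.*

**Proposition 4.** *Uniformly over $\mathbf w\in\mathcal U_\alpha$,*

$$\hat E[YL(\mathbf w)]=\bar G+\gamma^\top\delta+o_p(\sqrt\lambda).$$

*The weights found in Step 2 satisfy $\gamma^\top\delta^\pm=\pm z\sigma_I+o_p(\sqrt\lambda)$.*

### 4.5. Evaluation of CI Bounds

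Both bounds are computed from the same runs, so to first order they have the same Monte Carlo error. This removes the term $\alpha^2/4$ from the coverage. Let $Y_r$ be the value of $Y$ in run $r$ of Step 3, and put

$$\eta=\frac1{R_2}\sum_{r=1}^{R_2}(Y_r-\hat EY),\qquad \varsigma^2=\sigma_I^2+\frac1{R_2}.$$

**Proposition 5.** *We have $(\bar G/\sigma_I,\sqrt{R_2}\,\eta)\Rightarrow\mathcal N(0,I_2)$, $\hat\sigma\xrightarrow{p}1$, and*

$$\hat Z^\pm=\bar G+\eta\pm z\sigma_I+o_p(\varsigma).$$

## 5. Conclusion

Condition (1) is the exact moment threshold for root-$n$ inference on a stopped simulation with nonparametric inputs. An EL procedure attains it, and remains asymptotically exact for growing models whose runs use a vanishing fraction of each data set. The guarantees are first-order and retain a non-degeneracy assumption. We have not tried to minimize $R_1$, and we make no claim about finite-sample performance.

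# Appendix: Proofs of Statements

We prove the results of Section 4 in order, and then the theorems. We use the following inequality of Burkholder and Gundy (1970). For a martingale with square-integrable increments and $S_0=0$,

$$E\sup_t|S_t|^a\le C_a\,E\langle S\rangle_\infty^{a/2},\qquad 0<a\le2. \tag{A.1}$$

We also use, without further comment, that $\hat EV=O_p(EV)$ for $V\ge0$.

The proofs compare $h$ with a bounded output of short runs. Put

$$u=\min\{\kappa,\lambda^{3/4}\},\qquad B=\lambda^{-1/8},\qquad h^\circ=h\mathbf 1\{\Lambda\le u,\ |h|\le B\},\qquad \gamma^\circ=\gamma^{h^\circ}.$$

Since $u/\lambda\to\infty$, Assumption 1 gives $P(\Lambda>u)\to0$ and $\|h-h^\circ\|_2\to0$. Each of the three variables

$$g=h-h^\circ,\qquad g=Y-h^\circ,\qquad g=h\mathbf 1\{\Lambda\le\kappa\}-h^\circ$$

is dominated by $|h-h^\circ|\le|h|$. By Lemma 1(b), each therefore satisfies

$$\|g\|_2\to0,\qquad\rho(g)=o(\sqrt\lambda),\qquad \hat\rho(g)=o_p(\sqrt\lambda). \tag{A.2}$$

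## A.1. Proofs of Results in Section 4.1

**Proof of Lemma 1.** (a) Take $c=1$ and fix $v>0$. Write $S=S'+S''$, where $S'$ collects the increments at times $t$ with $\langle S\rangle_t\le v$. Both parts are martingales because $\langle S\rangle$ is predictable. They satisfy

$$\langle S'\rangle_\infty\le v,\qquad \langle S''\rangle_\infty\le\Lambda\mathbf 1\{\Lambda>v\}.$$

Bound $E|gS'_\infty|$ by Cauchy–Schwarz. Bound $E|gS''_\infty|$ by Hölder's inequality and (A.1) with $a=p'$. Then minimize over $v$. The conditional proof is identical.

(b) Since $p'/2\le q$, the variables $(\Lambda/\lambda)^{p'/2}$ are uniformly integrable. For the first claim take $v=\lambda$. For the second take $v=\lambda/\|g\|_2$, the case $g=0$ being trivial. Then $\sqrt v\|g\|_2=o(\sqrt\lambda)$ and $v/\lambda\to\infty$, so both terms are $o(\sqrt\lambda)$. The conditional claims follow from the same choices of $v$ and Markov's inequality. ∎

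**Proof of Proposition 1.** For mean-zero $f_i\in L^2(P_i)$, let $S(f)=\sum_i\sum_{t\le\tau_i}f_i(X_i(t))$. Taken in the order in which the cells are read, the terms are martingale differences, with total predictable variation

$$\sum_i\tau_i\|f_i\|_2^2\le\Lambda\sum_in_i\|f_i\|_2^2.$$

Lemma 1 gives $|E[gS(f)]|\le C\rho(g)(\sum_in_i\|f_i\|_2^2)^{1/2}$. By the Riesz representation theorem, there are unique mean-zero functions $G_i^g$ with

$$E[gS(f)]=\sum_i\int G_i^gf_i\,dP_i.$$

The choice $f_i=G_i^g/n_i$ gives (5).

Suppose that $g$ vanishes unless $\tau_i\le k_i$ for all $i$. Given the run, the unread cells are still independent with laws $P_i$. Hence $E[gS(f)]=E[g\sum_i\sum_{t\le k_i}f_i(X_i(t))]$, which identifies $G_i^g$ with (2).

Finally, fix one problem in the sequence. Letting first $k\to\infty$ and then $v\to\infty$ in the definition of $\rho$ shows that $\rho(h\mathbf 1\{\tau>k\})\to0$. By (5) and linearity, the limit defining $G_i$ exists and equals $G_i^h$. ∎

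## A.2. Proofs of Results in Section 4.2

**Proof of Lemma 2.** Averaging out the seed changes none of the left-hand sides and does not increase $\operatorname{Var}(g)$. We may therefore use the Hoeffding decomposition $g=\sum_{\mathcal C}g_{\mathcal C}$ over subsets $\mathcal C$ of $\{(i,t):t\le k_i\}$. Each $g_{\mathcal C}$ depends only on the cells in $\mathcal C$ and integrates to zero in each of them.

For a set $\mathcal A$ of data indices, put

$$D_{\mathcal A}=\hat E\sum_{\mathcal C}g_{\mathcal C}\mathbf 1\{\pi(\mathcal C)=\mathcal A\}.$$

This depends only on the observations in $\mathcal A$ and integrates to zero in each of them. The $D_{\mathcal A}$ are therefore orthogonal. Moreover $\hat Eg=\sum_{\mathcal A}D_{\mathcal A}$, $D_\emptyset=Eg$ and $D_{\{(i,j)\}}=\gamma_{ij}^g$.

Let $\mathcal A$ contain $a_i$ indices of model $i$. We may assume $a_i\le k_i$, since otherwise $D_{\mathcal A}=0$. The events $\{\pi(\mathcal C)=\mathcal A\}$ are disjoint and have total probability $\prod_i\binom{k_i}{a_i}/\binom{n_i}{a_i}\le v^{|\mathcal A|}$. Applying Cauchy–Schwarz and summing over $\mathcal A$ gives

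$$\sum_{|\mathcal A|=d}ED_{\mathcal A}^2\le v^d\sum_{|\mathcal C|=d}Eg_{\mathcal C}^2. \tag{A.3}$$

Summing over $d\ge1$ and over $d\ge2$ proves (a).

For (b), condition on the restriction of $\pi$ to $\mathcal C$, with image $\mathcal A$. An index $(i,j)\notin\mathcal A$ then occupies one of the first $k_i$ cells with probability $(k_i-a_i)/(n_i-a_i)$. Thus $\hat E[gb_{ij}]=\sum_{\mathcal A}c_{ij}(\mathcal A)D_{\mathcal A}$, where

$$c_{ij}(\mathcal A)=\begin{cases}1-k_i/n_i,&(i,j)\in\mathcal A,\\[2pt] -\dfrac{a_i(n_i-k_i)}{n_i(n_i-a_i)},&(i,j)\notin\mathcal A.\end{cases}$$

The second value has modulus at most $a_i/n_i$. Hence $|c(\mathcal A)|^2\le2|\mathcal A|$. For $\mathcal A=\{(i,j)\}$, the squared distance from $c(\mathcal A)$ to the corresponding unit vector is at most $v^2+1/n_i\le2v$, because $k_i\ge1$. By orthogonality,

$$E|\hat E[gb]-\gamma^g|^2\le2v\sum_{|\mathcal A|=1}ED_{\mathcal A}^2+\sum_{d\ge2}2d\sum_{|\mathcal A|=d}ED_{\mathcal A}^2.$$

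Now use (A.3) and the inequality $dv^d\le2v^2$, valid for $d\ge2$ and $v\le1/2$.

For (c), let $g$ be the conditional expectation in question. By (a),

$$\operatorname{Var}(g)=\operatorname{Cov}(g,F)=\operatorname{Cov}(\hat Eg,F)\le\sqrt{v\operatorname{Var}(g)\operatorname{Var}(F)}.\qquad∎$$

**Proof of Lemma 3.** Let $F=\operatorname{sign}(\hat Eg-Eg)$, so that

$$E|\hat Eg-Eg|=E[g(F-EF)].$$

The variable $F$ is symmetric within each sample. It is therefore also a symmetric function of the first $n_i$ cells of each tape.

Let $\mathcal G_v$ be generated by the seed and the first $\lfloor vn_i\rfloor$ cells of each tape, and put $F_v=E[F\mid\mathcal G_v]$. Then $F_1=F$, and $F_v=EF$ for small $v$. Hence $F-EF$ is the finite sum of the differences $F_{2v}-F_v$ over $v=1/2,1/4,\dots$

Both $\{\Lambda\le v\}$ and $g\mathbf 1\{\Lambda\le v\}$ are $\mathcal G_v$-measurable. It follows that

$$E[g(F-EF)]=E[gS],\qquad S=\sum_v\mathbf 1\{\Lambda>v\}(F_{2v}-F_v),$$

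and the terms of $S$ are martingale differences in increasing order of $v$.

Given $\mathcal G_v$, the variable $F$ is symmetric in the remaining $n_i-\lfloor vn_i\rfloor$ cells of each sample. The fraction of those cells revealed by $\mathcal G_{2v}$ is

$$\frac{\lfloor2vn_i\rfloor-\lfloor vn_i\rfloor}{n_i-\lfloor vn_i\rfloor}\le\frac{\lfloor2vn_i\rfloor}{n_i}\le2v.$$

Since $|F|\le1$, Lemma 2(c) applied to the remaining cells gives $\operatorname{Var}(F_{2v}\mid\mathcal G_v)\le2v$. The predictable variation of $S$ is thus at most $\sum_{v<\Lambda}2v\le4\Lambda$. Lemma 1(a) completes the proof. ∎

**Proof of Proposition 2.** The entries of $\gamma-\gamma^\circ$ are independent with mean zero. By (5) and (A.2),

$$E|\gamma-\gamma^\circ|^2=E\Big(\bar G-\sum_{i,j}\gamma^\circ_{ij}\Big)^2=o(\lambda). \tag{A.4}$$

In particular, $E|\gamma^\circ|^2/\sigma_I^2\to1$. The entries of $\gamma^\circ$ are also independent with mean zero, and (2) gives

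$$|\gamma^\circ|_\infty\le2Bu\le2\lambda^{5/8}=o(\sigma_I).$$

Lindeberg's theorem yields $\sum_{i,j}\gamma^\circ_{ij}/\sigma_I\Rightarrow\mathcal N(0,1)$. Also $\operatorname{Var}(|\gamma^\circ|^2)\le(2Bu)^2E|\gamma^\circ|^2=o(\sigma_I^4)$. Together with (A.4), these facts prove the last three claims.

For the first claim, apply Lemma 2(a) to $h^\circ$ with $k_i=\lfloor un_i\rfloor$, and Lemma 3 to $Y-h^\circ$. By (A.2),

$$\hat EY=EY+\sum_{i,j}\gamma^\circ_{ij}+O_p(u)+o_p(\sqrt\lambda).$$

Here $u=o(\sqrt\lambda)$. Since $Eh=0$, Hölder's inequality gives

$$|EY|\le\|h\|_p\,P(\Lambda>1/2)^{1/p'}\le\sqrt2\,\|h\|_p\big\|\sqrt\Lambda\,\mathbf 1\{\Lambda>1/2\}\big\|_{p'}=o(\sqrt\lambda).$$

The claim now follows from (A.4). ∎

## A.3. Proof of the Result in Section 4.3

**Proof of Proposition 3.** Let $s$ be the score of the run with limit $1/2$. It equals the Step 1 score on $\{\Lambda\le\kappa\}$.

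*Step one: a general bound.* For $\delta\in\mathbb R^N$, let $\bar\delta_{i,t}$ be the average of $\delta_{ij}$ over the indices $j$ unused before cell $t$ of tape $i$. Given the data, $s^\top\delta$ is the terminal value of a martingale $M$ with increments $\delta_{i,\pi_i(t)}-\bar\delta_{i,t}$. At least $n_i/2$ indices are unused, so such an increment has conditional variance at most $2|\delta_i|^2/n_i$, where $\delta_i=(\delta_{ij})_j$. Therefore

$$\langle M\rangle_\infty\le2\Lambda|\delta|^2. \tag{A.5}$$

Applying Lemma 1(a) and taking the supremum over unit vectors $\delta$ gives

$$|\hat E[gs]|\le C\hat\rho(g). \tag{A.6}$$

*Step two: the truncated output.* Put $k_i=\lfloor un_i\rfloor$. Let $s'$ be (3) summed over all $t\le k_i$, whether or not the cell is read. On $\{\Lambda\le u\}$, the added terms have conditional mean zero given the data and the run. Hence $\hat E[h^\circ s]=\hat E[h^\circ s']$.

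Let $b$ be as in Lemma 2(b). Both $b$ and $s'$ are centered. For centered $\delta$,

$$(b-s')^\top\delta=\sum_i\sum_{t\le k_i}\bar\delta_{i,t},\qquad \bar\delta_{i,t}=-\frac{\sum_{t'<t}\delta_{i,\pi_i(t')}}{n_i-t+1}.$$

The numerator is a sum sampled without replacement. It has mean zero and variance at most $k_i|\delta_i|^2/n_i\le u|\delta_i|^2$. Thus $\sum_{t\le k_i}\bar\delta_{i,t}$ has mean zero and standard deviation at most $2u^{3/2}|\delta_i|$. These sums are independent across $i$, so

$$\hat E\big((b-s')^\top\delta\big)^2\le4u^3|\delta|^2.$$

By Cauchy–Schwarz, $|\hat E[h^\circ(b-s')]|=O_p(u^{3/2})$. Combining this with Lemma 2(b) and (A.4) gives

$$|\hat E[h^\circ s]-\gamma|=o_p(\sqrt\lambda). \tag{A.7}$$

*Step three: Monte Carlo error.* In a completed run, $|s_{ij}|\le1$ for used indices and $|s_{ij}|\le2\tau_i/n_i$ for unused ones. Hence $|s|^2\le3\tau\le3\kappa N$ on $\{\Lambda\le\kappa\}$.

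Write $I=\mathbf 1\{\Lambda\le\kappa\}$, so that

$$\hat\gamma=\frac1{R_1}\sum_{r=1}^{R_1}h_rI_rs^r-\frac{\bar h}{R_1}\sum_{r=1}^{R_1}I_rs^r.$$

Each of the two averages is within $O_p(\sqrt{\kappa N/R_1})=o_p(\sqrt\lambda)$ of its conditional mean. The first mean is $\gamma+o_p(\sqrt\lambda)$, by (A.2), (A.6) and (A.7). The second is $O_p(\sqrt\lambda)$, by (A.6) and Lemma 1(b).

It remains to show that $\bar h=o_p(1)$. The fraction of completed runs tends to one in probability. Also $R_1^{-1}\sum_rh_rI_r=\hat E[hI]+O_p(R_1^{-1/2})$, and $\hat E[hI]=\hat EY+o_p(1)=o_p(1)$ by (A.2) and Proposition 2. ∎

## A.4. Proofs of Results in Section 4.4

**Proof of Lemma 4.** Let $\phi(y)=2(y-\log(1+y))\ge0$ for $y>-1$. The set $\Delta$ consists of the centered $\delta$ with $\sum_{i,j}\phi(\delta_{ij})\le z^2$. By Taylor's theorem, $\phi(y)=y^2/(1+\theta y)^2$ for some $\theta\in[0,1]$. This gives (b).

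Since $\phi$ diverges at $-1$ and at $\infty$, the constraint implies $1/C\le1+\delta_{ij}\le C$. The Taylor formula then gives $|\delta|\le C$, which proves (a).

For (c), fix $\epsilon\in(0,1)$. By (b), the vector $(1-\epsilon)zx/|x|$ is eventually feasible, which gives the lower bound. For any $\delta\in\Delta$, the coordinates of modulus at most $\epsilon$ have Euclidean norm at most $(1+\epsilon)z$. The others have $\ell^1$ norm at most $|\delta|^2/\epsilon$. Hence

$$x^\top\delta\le(1+\epsilon)z|x|+C|x|_\infty/\epsilon.$$

Pass to the limit and then let $\epsilon\downarrow0$. ∎

**Proof of Proposition 4.** Work given the data, and index the steps of the run by $l$. Let $M$ be the martingale in (A.5), and let $\bar\delta_l$ be the average subtracted at step $l$. The likelihood ratio satisfies

$$L_l-L_{l-1}=c_l(M_l-M_{l-1}),\qquad c_l=\frac{L_{l-1}\mathbf 1\{L_{l-1}\le2\}}{1+\bar\delta_l}.$$

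The coefficient $c_l$ is predictable. By Lemma 4(a), both $c_l$ and $L_l$ lie in $[0,C]$. Thus $L-1$ is a martingale with predictable variation at most $C\Lambda$. Lemma 1(a) and (A.2) give, uniformly in $\mathbf w$,

$$\hat E[(Y-h^\circ)(L-1)]=o_p(\sqrt\lambda). \tag{A.8}$$

Let $L^u$ and $M^u$ be these martingales for the run with limit $u$. They agree with $L$ and $M$ wherever $h^\circ\ne0$, and their predictable variations are at most $Cu$. By Doob's inequality,

$$\hat E\sup_l(L_l^u-1)^2\le Cu. \tag{A.9}$$

This run reads from model $i$ only if $un_i\ge1$. At each of its steps we therefore have $|\bar\delta_l|\le|\delta_i|\sqrt{2/n_i}\le C\sqrt u$. Whether or not $L^u_{l-1}\le2$, it follows that

$$|c_l-1|\le C\big(|L_{l-1}^u-1|+\sqrt u\big).$$

The martingale $L^u-1-M^u$ has increments $(c_l-1)(M_l^u-M_{l-1}^u)$. Its terminal second moment is thus at most $Cu\,\hat E\sup_l(c_l-1)^2\le Cu^2$. By Cauchy–Schwarz and (A.7), uniformly in $\mathbf w$,

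$$\hat E[h^\circ(L-1)]=\hat E[h^\circ s]^\top\delta+O_p(u)=\gamma^\top\delta+o_p(\sqrt\lambda).$$

Adding (A.8) and the expansion of $\hat EY$ proves the first claim.

The vector $\hat\gamma$ is centered, so the objective in Step 2 equals $\hat\gamma^\top\delta$. Propositions 2 and 3 give $|\hat\gamma|/\sigma_I\to1$ and $|\hat\gamma|_\infty/|\hat\gamma|\to0$ in probability. Applying Lemma 4(c) to $\pm\hat\gamma$ yields $\hat\gamma^\top\delta^\pm=\pm z\sigma_I+o_p(\sqrt\lambda)$. Since $|\delta^\pm|\le C$, Proposition 3 allows us to replace $\hat\gamma$ by $\gamma$. ∎

## A.5. Proof of the Result in Section 4.5

**Proof of Proposition 5.** Lemma 2(a) gives $\operatorname{Var}(\hat E[(h^\circ)^2])\le uB^4\to0$. With (A.2), this shows that $\hat EY^2\to1$ in probability. Also $\hat EY\to0$ in probability.

By uniform integrability, $\hat E[Y^2\mathbf 1\{|Y|>\epsilon\sqrt{R_2}\}]\to0$ in probability for every $\epsilon>0$. Lindeberg's theorem shows that the conditional law of $\sqrt{R_2}\,\eta$ converges in probability to $\mathcal N(0,1)$. Since $\bar G$ is a function of the data, Proposition 2 gives the joint limit.

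For each $K>0$, splitting $Y^2$ at $K$ gives

$$E\Big|\frac1{R_2}\sum_rY_r^2-\hat EY^2\Big|\le\frac K{\sqrt{R_2}}+2E[Y^2\mathbf 1\{Y^2>K\}].$$

Hence $R_2^{-1}\sum_rY_r^2\to1$ in probability. The mean of the $Y_r$ tends to zero and the fraction of completed runs tends to one, so $\hat\sigma\to1$ in probability.

Let $I=\mathbf 1\{\Lambda\le1/2\}$. From $L\le C$ and (A.9), uniformly in $\mathbf w$,

$$\hat E[Y^2(L-1)^2]\le C\hat E(Y-h^\circ)^2+CB^2u=o_p(1),$$

$$\hat E|IL-1|\le C\hat E\mathbf 1\{\Lambda>u\}+C\sqrt u=o_p(1).$$

Condition on the data and Step 1, which fixes $\mathbf w^\pm$. By the first bound, the average of $Y_r(L_r-1)$ is within $o_p(R_2^{-1/2})$ of its conditional mean. Proposition 4 then gives

$$\frac1{R_2}\sum_rY_rL_r(\mathbf w^\pm)=\bar G+\eta\pm z\sigma_I+o_p(\varsigma).$$

This quantity is $O_p(\varsigma)$. By the second bound, $R_2^{-1}\sum_rI_rL_r(\mathbf w^\pm)=1+o_p(1)$. The ratio of the two is $\hat Z^\pm$. ∎

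## A.6. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1 and Corollary 1.** By Propositions 2, 3 and 5, $\hat d=z(\varsigma-\sigma_I)+o_p(\varsigma)$. Hence

$$\mathscr L=\bar G+\eta-z\varsigma+o_p(\varsigma),\qquad \mathscr U=\bar G+\eta+z\varsigma+o_p(\varsigma).$$

Proposition 5 gives $(\bar G+\eta)/\varsigma\Rightarrow\mathcal N(0,1)$ along every subsequence on which $\sigma_I/\varsigma$ converges, and therefore along the whole sequence. The coverage and length statements follow. If $\lambda R_2\to\infty$, then $\eta=o_p(\sigma_I)$ and $\varsigma/\sigma_I\to1$, which gives (4).

For the corollary, note that $\lambda=1/n$ gives $\Lambda/\lambda\le\tau$. Assumptions 1 and 2 follow. ∎

**Proof of Theorem 2.** An input is a pair consisting of an integer *label* and a *mark* in $[0,1]$.

Both parts use the following statistic of $2t$ inputs. Let $V_1$ and $V_2$ indicate that label $j$ occurs among the first $t$ and the last $t$ inputs, respectively. Let $K_{j,t}$ be $V_1(1-V_2)$ times the mark of the first input with label $j$, or zero if there is none.

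Suppose that label $j$ has probability $1-2^{-1/t}$ and always carries the mark $y$. Then $EV_1=EV_2=1/2$, so $EK_{j,t}=y/4$. Moreover, the influence function of $K_{j,t}$ is zero. Indeed, with $v(x)=E[V_1\mid X(1)=x]$, each of the first $t$ cells contributes $y(v(x)-1/2)/2$ to (2), and each of the last $t$ cells contributes its negative.

*(a)* For $j\ge2$, let $t_j=2^{j^2}$ and $\theta_j=1-2^{-1/t_j}\in[1/(2t_j),1/t_j]$. For a sequence $\mathbf y=(y_j)$ in $[0,1]$, let $P_{\mathbf y}$ put mass $1/2$ on $(0,0)$, mass $\theta_j$ on $(j,y_j)$, and the remaining mass on $(1,0)$. Let $\mathcal P$ be the family of these laws.

Suppose first that $p\ge2$, so that $\beta=q(1-1/p)<1/2$. The seed selects $j$ with probability $c2^{-j}t_j^{-q}$, where $c$ is a normalizing constant. The run reads $2t_j$ inputs and reports

$$h=\mathbf 1\{X(1)\text{ has label }0\}+t_j^{q/p}K_{j,t_j}.$$

Both $\|h\|_p$ and $E\tau^q$ are bounded over $\mathcal P$. Since $\tau$ depends only on the seed, the influence function is $\mathbf 1\{x\text{ has label }0\}-1/2$.

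If $p<2$, put $\beta=1-1/p<1/2$. The run reads one input. It reports 1 for label 0, reports 0 for label 1, and reports $2^{-j}t_j^{1/p}$ times the mark for label $j\ge2$. Again $\|h\|_p$ is bounded.

In both cases,

$$Z^*=\frac12+\sum_jd_jy_j,\qquad d_j\ge c'2^{-j}t_j^{-\beta},$$

where the $d_j$ do not depend on $\mathbf y$ and $c'>0$.

Take the sample size $\nu_j=2^{-j}t_j$, and let $\mathcal I$ be the interval reported by a procedure. Draw the coordinates of $\mathbf y$ independently and uniformly. Label $j$ occurs in the data with probability at most $\nu_j\theta_j\le2^{-j}$. When it does not occur, $y_j$ remains uniform given the data, the procedure's randomness and the other coordinates of $\mathbf y$. Therefore

$$\int P_{\mathbf y}\big(Z^*\in\mathcal I,\ \operatorname{length}(\mathcal I)\le2^{-j}d_j\big)\,d\mathbf y\le2^{1-j}.$$

These bounds are summable, so the integrand tends to zero as $j\to\infty$ for almost every $\mathbf y$. Since $\beta<1/2$, we have $\sqrt{\nu_j}\,2^{-j}d_j\to\infty$. An interval of length $O_p(n^{-1/2})$ thus meets the length restriction with probability tending to one. For almost every $\mathbf y$, its coverage tends to zero along $\nu_j$.

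*(b)* Let $t=\lceil\lambda n/2\rceil$ and $T=2t$. For $y\in\{0,1\}$, put mass $1/2$ on $(0,0)$, mass $1-2^{-1/t}$ on $(2,y)$, and the rest on $(1,0)$. Let

$$h=T^{-1/2}\sum_{l\le T}\big(\mathbf 1\{X(l)\text{ has label }0\}-1/2\big)+K_{2,t}.$$

Then $Z^*=y/4$, $\sigma^2\ge1/4$, and $\|h\|_4$ is bounded. Both laws have the same influence function, with $\sigma_I^2=T/(4n)\to\lambda/4$. The stated assumptions therefore hold.

If (4) held under both laws, the midpoint of the interval minus $\bar G$ would converge in probability to $y/4$. However, label 2 is absent from the data with probability $2^{-n/t}\ge2^{-2/\lambda}$. On that event this statistic has the same law for $y=0$ and $y=1$, a contradiction. ∎

**Proof of Theorem 3.** *(a)* Normalize $h$ as in Section 4, and allow $C$ to depend on the bound on the output. Assumptions 1 and 2 hold with $p=2$, $q=1$ and $\lambda=1/n$. Let $\tilde Z(\mathbf w)$ be the mean output, given the data, of a capped run with replacement.

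Change the law of the permuted run by the density $L(\mathbf w)$. Until the ratio exceeds 2 or the limit is reached, each draw then selects an unused observation with probability proportional to its weight. This is also the law of a draw with replacement, conditioned on not being a repeat. A repeat at step $l$ has conditional probability at most $Cl/n$.

Couple the two runs until a repeat occurs, the cap is exceeded, or the ratio exceeds 2. Since $L\le C$, they differ with probability at most

$$C\hat E\min\{1,\tau^2/n\}+C\hat E(L-1)^2.$$

The first term is $o_p(n^{-1/2})$ by dominated convergence, because $\sqrt n\min\{1,\tau^2/n\}\le\tau$. The second is at most $C\hat E\Lambda=O_p(1/n)$. Proposition 4 gives, uniformly in $\mathbf w$,

$$\tilde Z(\mathbf w)=\bar G+\gamma^\top\delta+o_p(n^{-1/2}). \tag{A.10}$$

Let $\tilde E$ denote expectation for a capped run with uniform weights, and let $\tilde\tau$ be its length. The same coupling gives $\tilde E\tilde\tau\le\hat E\tau+o_p(1)=O_p(1)$.

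Let $\tilde L$ be the product of $1+\delta_{ij}$ over the draws of this run, so that $\tilde Z(\mathbf w)=\tilde E[h\tilde L]$. Doob's inequality gives

$$\tilde E\sup_l(\tilde L_l-1)^2\le4\big((1+C/n)^{\sqrt n}-1\big)\le Cn^{-1/2}.$$

The martingale with terminal value $\tilde L-1-\tilde s^\top\delta$ has predictable variation at most $C(\tilde\tau/n)\sup_l(\tilde L_l-1)^2$. By (A.1) with $a=1$ and Cauchy–Schwarz, its $L^1$ norm is $O_p(n^{-3/4})$.

Comparison with (A.10) shows that $(\tilde E[h\tilde s]-\gamma)^\top\delta=o_p(n^{-1/2})$ uniformly on $\Delta$. By Lemma 4(b), $\Delta$ contains a ball of fixed radius in the centered subspace. The vector $\tilde E[h\tilde s]$ lies in that subspace, and $\gamma$ is at distance $O_p(1/n)$ from it. Hence

$$|\tilde E[h\tilde s]-\gamma|=o_p(n^{-1/2}).$$

The score $\tilde s$ is a martingale sum, with $\tilde E\tilde s=0$ and $\tilde E|\tilde s|^2\le\tilde E\tilde\tau$. The Monte Carlo error in Step 1 is therefore $O_p(R_1^{-1/2})=o_p(n^{-1/2})$. The last paragraph of the proof of Proposition 4 now applies to the weights of BEL. Equation (A.10) and an evaluation error of $O_p(R_2^{-1/2})$ give (4), and Proposition 2 gives the coverage.

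*(b) and (c).* Take $m=1$, with inputs uniform on $[-1,1]$. Two facts hold uniformly over $\mathbf w\in\mathcal U_\alpha$. First, the weighted mean of the data is $O_p(n^{-1/2})$, by Lemma 4(a). Second, $t$ draws with replacement contain a tie with probability at least $1-e^{-t(t-1)/(2n)}$. This holds because uniform weights maximize the probability of no tie, by Maclaurin's inequality.

For (b), the hypothesis says that $q<p'\le2$. Choose $a\in(q,p')$, and then $\beta\ge0$ with $a-\beta<1$ and $\beta p<a$, taking $\beta=0$ if $p=\infty$. Let the seed select $\tau$ with $P(\tau\ge t)=t^{-a}$ for integers $t\ge1$, and set

$$h=X(1)+\tau^\beta\mathbf 1\{X(1),\dots,X(\tau)\text{ contain a tie}\}.$$

Then $E\tau^q<\infty$, $|h|\le1+\tau^\beta\in L^p$, $Z^*=0$ and $G_1(x)=x$.

The first term of $h$ contributes $O_p(n^{-1/2})$ to the lower endpoint of BEL. A run has $\sqrt n/2\le\tau\le\sqrt n$ and a tie with probability at least $cn^{-a/2}$, and $R_2n^{-a/2}\to\infty$. With probability tending to one, the second term therefore contributes at least $c'n^{(\beta-a)/2}$. This dominates $n^{-1/2}$, so the lower endpoint exceeds $Z^*$ with probability tending to one.

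For (c), set

$$h=T^{-1/2}\sum_{t\le T}X(t)+\mathbf 1\{X(1),\dots,X(T)\text{ contain a tie}\}.$$

Here $Z^*=0$, $\sigma^2=1/3$, $\sigma_I^2=T/(3n)$ and $\|h\|_4$ is bounded. Assumptions 1 and 2 thus hold with $\lambda=T/n$.

The first term contributes $O_p(\sqrt{T/n})$ to the lower endpoint. With probability tending to one, the second contributes at least $c\min\{1,T^2/n\}$. The second contribution dominates because $T^3/n\to\infty$ and $T/n\to0$, so the coverage tends to zero. ∎
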